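\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\IMM}{\textsf{Int-Min-Max-Delay}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Walk}{\textsf{Walk}}

\begin{document}
\title{On Approximating Integer Min-Max-Delay:\\ Hardness, Flow Decomposition, and\\ Full-Duplex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \IMM{} problem asks for $R$ unit-rate paths from a source to a sink that respect edge capacities and minimize the largest path delay. Min-cost flow gives an $R$-approximation. We obtain polylogarithmic ratios in two settings. In full-duplex networks, where edges come in opposite pairs of equal capacity and delay, we give a randomized $O(\log^3R\,\log^2(NR))$-approximation with no loss of rate, where $N$ is the network size. The topology is arbitrary, and the expected running time is $N^{O(\log R)}$ times a polynomial in the input length. For a prescribed acyclic integer edge flow, we find a decomposition into unit paths within a factor $O(\log^2R)$ of the best fractional decomposition, in time polynomial in $R$ and the input length. In general directed networks, by contrast, both the ratio $R$ at full rate and the known ratio $1/\epsilon$ at rate $(1-\epsilon)R$ are optimal in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
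\end{abstract}

\section{Introduction}
When a video stream or a fleet of trains is divided among several routes, the slowest route determines the delay of the whole. Often the units being routed cannot be divided further. Liu, Deng, Zeng and Chen~\cite{LDZC} formulate this as \IMM. With unit capacities it is the min-max disjoint paths problem~\cite{LMS}.

They solve the fractional version in pseudo-polynomial time. For the integer version they prove strong NP-completeness and an integrality gap of $\lceil R/2\rceil$. They also show that giving up an $\epsilon$ fraction of the rate brings the delay within a factor $1/\epsilon$, and they leave the design of algorithms for the integer problem open.

Tab.~\ref{tab:known} lists the closest results. A min-cost flow is an $R$-approximation, and for $R=2$ this is optimal in directed graphs~\cite{LMS}. Acyclic graphs admit an approximation scheme when $R$ is fixed~\cite{FGLZ}. For unbounded $R$, Bhaskar et al.~\cite{Bhaskar} obtain a logarithmic ratio on series-parallel graphs. Building on~\cite{DG}, they also show nearly logarithmic hardness on acyclic graphs. The problem remains NP-hard when the edge rates are prescribed and only their decomposition into paths is to be chosen~\cite{CSS,PK}.

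\begin{table}[t]
\centering
\caption{Approximation ratios at full rate.}
\label{tab:known}
\begin{tabular}{|l|c|c|}
\hline
Setting & Ratio & Source\\ \hline
Directed & $R$ & min-cost flow\\ \hline
Acyclic, fixed $R$ & $1+\epsilon$ & \cite{FGLZ}\\ \hline
Series-parallel & $O(\log R)$ & \cite{Bhaskar}\\ \hline
Prescribed acyclic flow & $O(\log^2R)$ & Thm.~\ref{thm:acyclic}\\ \hline
Full-duplex (quasi-poly.) & $O(\log^3R\log^2(NR))$ & Thm.~\ref{thm:duplex}\\ \hline
\end{tabular}
\end{table}

Communication links usually carry traffic in both directions, with separate and equal capacities. The inter-datacenter network in~\cite{LZC}, for example, is modeled this way. Adding reverse edges to the gap example of~\cite{LDZC} creates no new simple source-sink path, so its gap persists in such networks. We show that they can nevertheless be approximated well. Our results are as follows.

$\rhd$ For full-duplex networks we give a randomized $O(\log^3R\,\log^2(NR))$-approximation (Thm.~\ref{thm:duplex}). Its running time is quasi-polynomial when $R$ is polynomially bounded, as it is with unit capacities.

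$\rhd$ Every acyclic integer edge flow has an integer decomposition whose maximum delay is within $O(\log^2R)$ of the best fractional decomposition. The factor becomes $O(\log^2(2/\epsilon))$ if $\epsilon R$ paths are exempted (Thm.~\ref{thm:acyclic}). In acyclic networks, a polynomial integrality gap thus arises only when the edge rates themselves must be rounded.

$\rhd$ In general directed networks, it is NP-hard to improve the ratio $R$ for any fixed $R\ge2$, or the trade-off $1/\epsilon$ for any fixed $\epsilon\in(0,1)$ (Thm.~\ref{thm:hard}).

To our knowledge, no polylogarithmic ratio was known in either of the first two settings. The main idea is to regard \emph{delay} as a commodity that must be drained to the sink. We drain it along a forest, and the forest then tells the paths where to exchange their continuations.

Several tools are borrowed. The forest comes from the confluent-flow algorithm of Chen et al.~\cite{CKLRSV}, whose proof we repeat with a slightly modified potential. Sec.~\ref{sec:duplex} combines the exponential congestion potential of Aspnes et al.~\cite{AAFPW} with a recursive greedy search in the style of Chekuri and P\'al~\cite{CP}. The subproblem solved there is a form of robust shortest path, for which Li, Xu and Zhang~\cite{LXZ} gave a quasi-polynomial polylogarithmic approximation.

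\section{System Model and Problem Formulation}
The input is a directed graph $G=(V,E)$, possibly with parallel edges, distinct nodes $s$ and $t$, and an integer rate $R\ge2$. Let $N\triangleq\max\{|V|,|E|\}$. The capacity $c_e$ and delay $d_e$ of each edge are non-negative integers.

A \emph{flow solution} $f$ gives a rate $f^p\ge0$ to each simple $s$--$t$ path $p$. We write $f_e\triangleq\sum_{p\ni e}f^p$ and
\[
\mathcal D(f)\triangleq\max_{p:f^p>0}\ \sum_{e\in p}d_e .
\]
\IMM{} minimizes $\mathcal D(f)$ over integer $f$ with $\sum_pf^p=R$ and $f_e\le c_e$ for all $e$. We assume feasibility and denote the optimum by $D^*$.

\begin{definition}[Full-duplex network]
A network is full-duplex if $E$ can be partitioned into pairs of opposite edges, the two edges of each pair having the same capacity and the same delay.
\end{definition}

\begin{definition}[Edge flow]
An integer edge flow of rate $R$ is a vector $x\in\mathbb Z_{\ge0}^E$ with net outflow $R$ at $s$, $-R$ at $t$, and zero elsewhere. It is acyclic if its support has no directed cycle. A decomposition of $x$ is a flow solution with $f_e=x_e$ for all $e$.
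\end{definition}

An integer min-cost flow consists of $R$ unit paths of total delay at most $RD^*$. Each has delay at most $RD^*$, and at most $\epsilon R$ of them have delay above $D^*/\epsilon$. These are the two baseline guarantees.

\section{Hardness in Directed Networks}
We first show that both guarantees are optimal without further assumptions. We use the following NP-complete problem~\cite{FHW}: given a digraph $F$ and terminals $s_1,s_2,t_1,t_2$, are there edge-disjoint $s_1$--$t_1$ and $s_2$--$t_2$ paths? The full-rate case with $R=2$ below is due to~\cite{LMS}.

\begin{theorem}\label{thm:hard}
Fix $\delta>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for directed networks with unit capacities and delays in $\{0,1\}$ guarantees either of the following:
\begin{enumerate}
\item for a fixed $R\ge2$, an integer flow of rate $R$ with maximum delay at most $(R-\delta)D^*$;
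\item for a fixed $\epsilon\in(0,1)$, an integer flow of rate at least $(1-\epsilon)R$ with maximum delay at most $(1/\epsilon-\delta)D^*$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By attaching new terminals, assume that no edge of $F$ enters $s_1,s_2$ or leaves $t_1,t_2$. Add the edges $(s_1,t_2)$ and $(s_2,t_1)$. This does not change the answer.

Fix integers $1\le a<R$, and run $R$ directed lanes from $s$ to $t$. A \emph{switch} on lanes $i,i+1$ interrupts them with a copy of $F$. Lane $i$ enters at $s_1$ and resumes from $t_2$. Lane $i+1$ enters at $s_2$ and resumes from $t_1$.

The network has $R$ consecutive stages. A stage has one unit-delay edge on each of the lanes $1,\dots,a$, followed by switches on $(1,2),(2,3),\dots,(R-1,R)$ in this order. All other delays are zero, and all capacities are one. The added edges make rate $R$ feasible.

\textbf{``Yes'' Case.} Let the two paths exchange lanes at every switch. Each stage shifts the paths cyclically, so each path starts exactly one stage on each lane. Hence $D^*\le a$.

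\textbf{``No'' Case.} Two paths in one switch cannot exchange lanes, and a path that is alone in a switch overtakes no other. The paths therefore keep their order. If there are more than $R-a$ paths, the first is always on one of the lanes $1,\dots,a$, and its delay is $R$.

For part 1, take $a=1$. For part 2, choose $a$ and $R$ with $a/R>\epsilon$ and $R/a>1/\epsilon-\delta$.
\end{IEEEproof}

\section{Flow Decomposition and Integrality Gap}\label{sec:round}
In this section an integer edge flow $x$ of rate $R$ is given. For $S\subseteq V$, let
\[
w(S)\triangleq\sum_{e=(u,v):\,v\in S}d_ex_e .
\]
Let $\out(S)$ be the total flow on edges leaving $S$, plus $R$ if $t\in S$.

\begin{definition}[Density]
The density $\Gamma(x)$ is the least $\Gamma$ such that $w(S)\le\Gamma\cdot\out(S)$ for all $S\subseteq V$, and $d_e\le\Gamma$ whenever $x_e>0$.
\end{definition}

\begin{lemma}\label{lem:lower}
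Every decomposition $f$ of $x$, fractional or integer, has $\mathcal D(f)\ge\Gamma(x)$.
\end{lemma}
\begin{IEEEproof}
Each edge with $x_e>0$ lies on a path of positive rate. A path that visits $S$ either leaves $S$ or ends at $t\in S$, so such paths have total rate at most $\out(S)$. They contribute at most $\mathcal D(f)$ to $w(S)$ per unit of rate.
\end{IEEEproof}

We prove an approximate converse. Write $\Gamma=\Gamma(x)$, and assume that it is finite. If $\Gamma=0$, all edges in use have delay zero, so assume also that $\Gamma>0$.

\subsection{Draining the Delay along a Forest}
The algorithm in the next lemma is that of Chen et al.~\cite{CKLRSV}. We keep retired sinks in the potential in order to obtain a tail bound. Let $\theta\triangleq3/2$.

\begin{lemma}\label{lem:forest}
Consider a digraph with $R$ sinks that have no outgoing edges, and with non-negative node demands. Suppose a given flow routes all demand to the sinks, and the throughput (demand plus inflow) of each node is at most $1$. In polynomial time we can find disjoint in-trees, one rooted at each sink, that contain all nodes of positive demand and whose total demands $b_1,\dots,b_R$ satisfy $\sum_i\theta^{b_i}\le3R$.
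\end{lemma}
\begin{IEEEproof}
First cancel all flow cycles. Throughout, we contract each tree into its sink, merge parallel edges, and discard edges without flow and non-sinks without throughput. Let $b_i$ be the current throughput of sink $i$. While edges remain, apply the first of the following rules that is possible.

(a) If some node has only one outgoing edge, and this edge enters a sink, attach the node to that tree.

(b) Form an auxiliary graph by adding the reverse of each edge that enters a sink. Suppose it has a simple directed cycle of length at least three. Decrease the flow on the original edges of the cycle, and increase it equally on the edges traversed in reverse, until some edge is empty. This preserves conservation and every $b_i$, and increases no throughput.

(c) Otherwise, take a strong component of the auxiliary graph that has no leaving edge and is not an isolated sink. Each of its edges lies on a cycle of length two, so it joins a sink and a non-sink. As (b) does not apply, the component is a tree with edges in both directions. As (a) does not apply, its leaves are sinks.

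Hence some sink $i$ has a single entering edge $(u,i)$, and $u$ also has an edge to another sink $j$. Let $\alpha$ and $\beta$ be the flows on $(u,i)$ and $(u,j)$, so that $\alpha+\beta\le1$. If $b_i+\beta\le b_j$, move $\beta$ to $(u,i)$. Otherwise move $\alpha$ to $(u,j)$ and \emph{retire} $i$, which is isolated from then on.

Each rule removes an edge and keeps the flow acyclic. Consider the potential
\[
\sum_{i\text{ not retired}}\theta^{b_i}+\frac12\sum_{i\text{ retired}}\theta^{b_i},
\]
which starts at no more than $\theta R$. Only rule (c) changes it. In the first case of (c), it does not increase, by convexity. In the second case $b_j<b_i+1-\alpha$, so the term of $j$ grows by
\[
\theta^{b_j}(\theta^\alpha-1)\le\theta^{b_i}(\theta-\theta^{1-\alpha})\le\theta^{b_i}/2.
\]
The term of $i$ falls by at least this much. At the end, therefore, $\sum_i\theta^{b_i}\le2\theta R=3R$.
\end{IEEEproof}

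Build a multigraph $H$ with $x_e$ copies of each edge $e$, which we call \emph{arcs}. Add $R$ \emph{initial} arcs from a new node $s'$ to $s$, and $R$ \emph{final} arcs from $t$ to a new node $t'$, all of delay zero. For every $S\subseteq V$, exactly $\out(S)$ arcs leave $S$ and equally many enter it.

By the max-flow min-cut theorem, all nodes $v\in V$ can simultaneously send $w(\{v\})$ units to $t'$, with flow $y_a\le\Gamma$ on each arc $a$. At each $v\in V$,
\[
\sum_{a\text{ into }v}(y_a+d_a)=\sum_{a\text{ out of }v}y_a.
\]
This yields a flow in the line digraph of $H$. Its nodes are the arcs of $H$, its sinks are the final arcs, and arc $a$ has demand $d_a$ and throughput $y_a+d_a\le2\Gamma$.

Divide by $2\Gamma$ and apply Lem.~\ref{lem:forest}. We obtain a forest on the arcs, in which the parent of an arc starts where that arc ends. The \emph{load} $\ell(a)$ is the total delay of $a$ and its descendants. Arcs outside the forest have delay and load zero. Tree $i$ has total delay $2\Gamma b_i$, so
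\begin{equation}\label{eq:load}
\ell(a)\le2\Gamma\log_\theta(3R)\qquad\text{for every arc }a.
\end{equation}

We make the forest binary. While an arc has three or more children, add a zero-delay loop at its tail as a new child, and let the loop adopt two of the old children. This preserves \eqref{eq:load}. A \emph{junction} is a pair of arcs with a common parent.

In-degree equals out-degree at each $v\in V$. Thus the number of childless arcs leaving $v$ equals the number of junctions at $v$ plus the number of parentless arcs entering $v$. Give each such junction and each such parentless arc its own childless arc leaving $v$, called its \emph{exit}.

Now suppose a \emph{winner} is chosen in every junction. A winner or an only child is followed by its parent. A loser or a parentless non-final arc is followed by the corresponding exit. This pairs incoming with outgoing arcs at every node of $V$. Starting from the initial arcs, we obtain $R$ arc-disjoint trails that end in the final arcs. It remains to choose the winners.

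\subsection{Acyclic Edge Flows}
\begin{lemma}\label{lem:greedy}
Suppose $x$ is acyclic and all loads are at most $W>0$. Winners can be chosen in polynomial time so that the trails cover $H$ and their delays satisfy $\sum_{i=1}^Re^{L_i/(2W)}\le2R$.
\end{lemma}
\begin{IEEEproof}
No exit is a loop, and the loops at a node are ordered by the forest. We can therefore extend all trails together in topological order, deciding each junction after both of its trails have arrived. Every arc is reached. \emph{The trail with the larger delay so far wins.}

A trail that has accumulated delay $L$ at the end of arc $a$ has value
\[
e^{L/(2W)}\bigl(2W-\ell(a)\bigr).
\]
Initially the values sum to $2WR$. We split the move to the next arc $a'$ into two parts.

First, $\ell(a)$ is replaced by $z\triangleq\ell(a')-d_{a'}$. This changes nothing except at a junction. There, let the winner and loser have exponential factors $\alpha\ge\alpha'$ and loads $\ell,\ell'$. Their loads are replaced by $\ell+\ell'$ and $0$. The total value changes by $(\alpha'-\alpha)\ell'\le0$.

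Second, the trail traverses $a'$. Its value does not increase, because
\[
2W-z-d_{a'}\le(2W-z)\Bigl(1-\frac{d_{a'}}{2W}\Bigr)
\]
and $1-u\le e^{-u}$. Finally, trail $i$ ends with value at least $We^{L_i/(2W)}$.
\end{IEEEproof}

\begin{theorem}\label{thm:acyclic}
Let $x$ be an acyclic integer edge flow of rate $R$, and let $D_x$ be the least maximum delay of a fractional decomposition of $x$. Deterministically, in time polynomial in $R$ and the input length, we can find
\begin{enumerate}
\item a decomposition into $R$ unit paths, each of delay at most $10\ln^2(3R)\cdot D_x$;
\item for a given $\epsilon\in(0,1)$, a decomposition into $R$ unit paths of which at least $(1-\epsilon)R$ have delay at most $21\ln^2(12/\epsilon)\cdot D_x$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Removing the added arcs turns the trails into a decomposition of $x$, and $\Gamma\le D_x$ by Lem.~\ref{lem:lower}.

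For part 1, take $W=2\Gamma\log_\theta(3R)$. By Lem.~\ref{lem:greedy}, every path has delay at most $2W\ln(2R)\le10\Gamma\ln^2(3R)$.

For part 2, let $\tau=2\log_\theta(12/\epsilon)$, and call tree $i$ \emph{heavy} if $b_i>\tau$. Since $b\le2\theta^{b/2}$ for all $b\ge0$,
\[
\sum_{i\text{ heavy}}b_i\le2\theta^{-\tau/2}\sum_i\theta^{b_i}\le\epsilon R/2.
\]
The arcs of heavy trees thus have total delay at most $\epsilon R\Gamma$. However the winners are chosen, at most $\epsilon R/2$ paths collect more than $2\Gamma$ from these arcs.

Set their delays to zero and apply Lem.~\ref{lem:greedy} with $W=2\Gamma\tau$. At most $\epsilon R/2$ paths collect more than $2W\ln(4/\epsilon)$ from the other arcs. Every remaining path has true delay at most $2\Gamma+4\Gamma\tau\ln(4/\epsilon)\le21\Gamma\ln^2(12/\epsilon)$.
\end{IEEEproof}

\subsection{Edge Flows with Cycles}
Sec.~\ref{sec:duplex} adds cycles to a flow on purpose, so that paths can meet. There is then no topological order, and we choose the winners at random. A trail may now meet the same junction twice, which costs one more logarithm.

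\begin{lemma}\label{lem:random}
Let $x$ be any integer edge flow of finite density, and let the integer $W\ge1$ bound all loads. In each junction $\{a,a'\}$, independently let $a$ win with probability $\ell(a)/(\ell(a)+\ell(a'))$, using a fixed winner if both loads are zero. With probability at least $1/2$, all $R$ trails have delay at most
\[
3W(1+\ln W)\lceil\log_2(2R)\rceil.
\]
\end{lemma}
\begin{IEEEproof}
Follow one trail, revealing each winner when it is first needed. Divide the trail into \emph{runs}, which are maximal stretches in which each arc is followed by its parent. A run is \emph{fresh} if its first arc is not a descendant of the last arc of an earlier run. Let $Z_1,Z_2,\dots$ be the loads of the last arcs of the fresh runs.

A run that is not fresh starts below an arc already traversed. It cannot use that arc again, so it stays in that arc's subtree. By induction, every arc of the trail lies in the subtree of the last arc of some fresh run. Since no arc is repeated, the delay of the trail is at most $\sum_iZ_i$.

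Suppose a fresh run reaches an arc $a$ of a junction $\{a,a'\}$. If the trail has not used $a'$, the winner is still unrevealed. If it has, then $a'$ lost. Otherwise the earlier run through $a'$ would have ended at an ancestor of $a$, contradicting freshness.

In all cases, then, a fresh run moves from an arc $a$ of positive load to its parent $a^+$ with conditional probability at least $\ell(a)/\ell(a^+)$. The product telescopes, so the run continues from $a$ to a final arc with probability at least $\ell(a)/W$.

Condition on the history at the start of the $i$th fresh run, and let $p_i$ be the probability that this run ends in a final arc. For $z=1,\dots,W$, we have shown that $p_i\ge\Pr[Z_i\ge z]\cdot z/W$. Loads are integers, so
\[
\mathbb E[Z_i]=\sum_{z=1}^W\Pr[Z_i\ge z]\le p_iU,\quad U\triangleq W(1+\ln W).
\]
Only one run ends in a final arc. Hence, given any history up to the start of a run, the remaining $Z_i$ have expected sum at most $U$.

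Group the fresh runs into consecutive blocks, closing a block as soon as its sum exceeds $2U$. Each block has sum at most $3U$. By Markov's inequality, each block closes with conditional probability at most $1/2$. Therefore $\Pr[\sum_iZ_i>3Uj]\le2^{-j}$ for every integer $j\ge1$. Take $j=\lceil\log_2(2R)\rceil$ and a union bound over the trails.
\end{IEEEproof}

\section{Quasi-polynomial Time Algorithm for Full-Duplex Networks}\label{sec:duplex}
By Sec.~\ref{sec:round}, it suffices to find an integer edge flow of small density. We build one with $R$ augmentations. Each augmenting path is cut into short pieces, and each piece is tied to the sink by a short connector. Keeping the pieces and connectors lightly congested will bound the density.

\subsection{Preprocessing and Steps}
A max-flow computation on the zero-delay edges handles the case $D^*=0$. Otherwise we try all powers of two $D_0$ up to $2|V|\max_ed_e$ and keep the best solution found. We analyze a guess with $D^*\le D_0\le2D^*$.

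Put $D\triangleq|V|$. Delete the edges of delay above $D_0$, and replace each other delay by $\lfloor Dd_e/D_0\rfloor$. All edges and all optimal paths now have delay at most $D$. A simple path of new delay $L$ has original delay at most
\begin{equation}\label{eq:scale}
(L/D+1)\cdot2D^*.
\end{equation}

Replace each pair of opposite edges of capacity $c$ by $\min\{c,R\}$ parallel undirected \emph{links}, each able to carry one unit in each direction. Fix optimal paths $P_1,\dots,P_R$ in this network. Each link lies on at most two of them. Also add $R$ zero-delay \emph{final links} from $t$ to $t'$, one for each $P_i$. Only connectors use the final links. There are $M\le R(|E|+1)$ links in total.

Orient the non-final links arbitrarily. We maintain a net $s$--$t$ flow $\xi$ on them, with $\xi_a\in\{-1,0,1\}$ and initially $\xi=0$. In the residual graph, link $a$ can be traversed forward if $\xi_a<1$ and backward if $\xi_a>-1$. Its \emph{price} is $d_a$ if $\xi_a=0$, and zero otherwise.

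\begin{definition}[Step]
A step from $u$ to $v\ne u$ consists of a node $z\in V$ and three simple, possibly trivial, paths: residual paths from $u$ to $z$ and from $z$ to $v$, of total price at most $2D$, and an undirected connector from $z$ to $t'$, of delay at most $D$. The step from $u$ to itself is empty.
\end{definition}

The \emph{usage} of a sequence of steps is the vector counting how often each link appears in it. We use the same symbol for a sequence and its usage. One step uses any link at most three times.

Given non-negative link costs, a cheapest step from $u$ to $v$ can be found in polynomial time. Enumerate $z$ and the division of the price budget. Then solve three shortest path problems whose states record the current node and the price or delay spent. These are integers bounded by $2|V|$.

\subsection{Finding an Augmenting Path}
Let $h\triangleq\lceil\log_2(2R)\rceil$ and $\lambda\triangleq1/(16h)$. For a usage vector $k$, define
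\[
g_a(k)\triangleq(1+\lambda)^{k_a},\qquad\Phi(k)\triangleq\sum_ag_a(k).
\]
The procedure $\Walk(u,v,j,k)$ returns a sequence of $2^j$ steps leading from $u$ to $v$, or fails if it has no candidate.
\begin{itemize}
\item If $j=0$, return a cheapest step under the costs $g(k)$.
\item If $j>0$, then for each $m\in V$ compute
\begin{align*}
A_1&=\Walk(u,m,j-1,k),\\
A_2&=\Walk(m,v,j-1,k+A_1).
\end{align*}
Among the pairs that succeed, return the concatenation minimizing $\Phi(k+A_1+A_2)$.
\end{itemize}

\begin{lemma}\label{lem:walk}
Let $j\le h$, and fix nodes $u=u_0,\dots,u_{2^j}=v$. Suppose there is a random step from $u_{i-1}$ to $u_i$ for each $i$, and their total expected usage $\mu$ is at most $4$ on every link. Then for every $k$, $\Walk(u,v,j,k)$ returns a sequence $A$ with
\[
\Phi(k+A)-\Phi(k)\le\gamma_j\langle g(k),\mu\rangle,\quad\gamma_j\triangleq\frac1{8h-4j}.
\]
\end{lemma}
\begin{IEEEproof}
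We use induction on $j$. For $j=0$, a cheapest step costs at most $\langle g(k),\mu\rangle$. The claim follows because $(1+\lambda)^q-1\le2\lambda q=\gamma_0q$ for $q\in\{0,1,2,3\}$.

For $j>0$, consider the choice $m=u_{2^{j-1}}$. Write $\mu=\mu_1+\mu_2$ for the two halves, and put $\gamma=\gamma_{j-1}$. Let $\Delta_1,\Delta_2$ be the successive increases of $\Phi$ caused by $A_1,A_2$. The vector $g(k+A_1)-g(k)$ is non-negative, and its entries sum to $\Delta_1$. By induction,
\begin{align*}
\Delta_1&\le\gamma\langle g(k),\mu_1\rangle,\\
\Delta_2&\le\gamma\langle g(k+A_1),\mu_2\rangle
\le\gamma\langle g(k),\mu_2\rangle+4\gamma\Delta_1.
\end{align*}
Thus $\Delta_1+\Delta_2\le\gamma(1+4\gamma)\langle g(k),\mu\rangle$, and $\gamma(1+4\gamma)\le\gamma/(1-4\gamma)=\gamma_j$. The sequence returned is at least as good.
\end{IEEEproof}

\begin{lemma}\label{lem:augment}
Suppose $\xi$ has rate $R-r$ with $r\ge1$. For every $k$, $\Walk(s,t,h,k)$ returns a sequence $A$ with
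\[
\Phi(k+A)\le\Bigl(1+\frac1{hr}\Bigr)\Phi(k).
\]
\end{lemma}
\begin{IEEEproof}
Let $\xi^*$ be the net flow of $P_1,\dots,P_R$. Decompose $\xi^*-\xi$, without cancellation, into cycles and $r$ simple $s$--$t$ paths $Q_1,\dots,Q_r$. These paths are residual, and each link lies on at most two of them.

A link $a$ with $\xi_a=0$ lies on at most one of them. If it does, then $\xi_a^*\ne0$, and we assign $a$ to one optimal path that contains it. The total price of $Q_1,\dots,Q_r$ is therefore at most $RD$.

Cut each $Q_i$ into pieces, ending a piece as soon as its price reaches $D$. These \emph{full} pieces have price in $[D,2D]$, and there are at most $R$ of them in all. Each $Q_i$ may also have a last piece of price below $D$.

We turn each piece into a random step. In a full piece, pick a link $a$ with probability proportional to its price, and let $z$ be an end of $a$. The connector follows the optimal path assigned to $a$ from $z$ to $t$, and then takes that path's final link. For a last piece that is not full, let $z=t$ and take a uniformly random final link.

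A link $a$ is picked with probability at most $d_a/D$, and each optimal path has delay at most $D$. Hence, over all $r$ paths $Q_i$ together, each optimal path supplies at most one connector in expectation. A non-final link thus has expected usage at most $2$ from pieces and at most $2$ from connectors. A final link has expected usage at most $1+r/R$.

Consequently the expected usages $\mu_1,\dots,\mu_r$ of the $r$ sequences sum to at most $4$ on every link. Some $i$ has $\langle g(k),\mu_i\rangle\le4\Phi(k)/r$. Path $Q_i$ has at most $R+1\le2^h$ pieces. Pad it with empty steps and apply Lem.~\ref{lem:walk}, where $\gamma_h=1/(4h)$.
\end{IEEEproof}

\subsection{The Algorithm}
Start with $\xi=0$ and $k=0$, and perform $R$ rounds. In each round, compute $A=\Walk(s,t,h,k)$ and add its usage to $k$. The residual paths in $A$ form an $s$--$t$ walk. Augment $\xi$ by one unit along a simple path contained in that walk.

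At the end, define an integer edge flow $x$ as follows. A link with $\xi_a\ne0$ carries one unit in the direction of $\xi_a$. A non-final link with $\xi_a=0$ and $k_a>0$ carries one unit in \emph{each} direction. Other links carry nothing. Then $x$ has rate $R$, and it respects the capacities because the network is full-duplex.

\begin{lemma}\label{lem:density}
This edge flow satisfies $\Gamma(x)=O(D\log R\,\log(NR))$.
\end{lemma}
\begin{IEEEproof}
Initially $\Phi=M$. Since $\sum_{r=1}^R1/r\le h$, Lem.~\ref{lem:augment} gives $\Phi(k)\le eM$ at the end. As $\ln(1+\lambda)\ge\lambda/2$, every link has usage at most
\[
K\triangleq32h\ln(eM).
\]

Charge each used link to the first step that contains it. In that round the link had $\xi_a=0$, so its price equalled its delay. The links charged to one step therefore have total delay at most $3D$. Each carries at most two units of $x$, so together they contribute at most $6D$ to any $w(S)$.

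Fix $S\subseteq V$. A step that contributes to $w(S)$ is connected, meets $S$, and contains $t'\notin S$. It therefore uses a link with exactly one end in $S$. Each such link, final or not, supplies its own arc of the multigraph $H$ of $x$ entering or leaving $S$. So there are at most $2\out(S)$ such links, and at most $2K\out(S)$ contributing steps.

Thus $w(S)\le12KD\cdot\out(S)$. All edge delays are at most $D$, so $\Gamma(x)\le12KD$.
\end{IEEEproof}

\begin{theorem}\label{thm:duplex}
For full-duplex networks, a randomized algorithm always returns a feasible integer flow of rate $R$ with maximum delay
\[
O\bigl(\log^3R\,\log^2(NR)\bigr)\cdot D^*.
\]
Its expected running time is $N^{O(\log R)}$ times a polynomial in the input length.
\end{theorem}
\begin{IEEEproof}
Apply Sec.~\ref{sec:round} to $x$. By \eqref{eq:load} and Lem.~\ref{lem:density}, the loads are bounded by an integer $W=O(D\log^2R\,\log(NR))$. Since $D=|V|$, we have $\ln W=O(\log(NR))$.

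Repeat the random choice in Lem.~\ref{lem:random} until its bound holds. This takes at most two trials in expectation. Shorten each trail to a simple $s$--$t$ path. The $R$ paths use each edge $e$ at most $x_e$ times, and their scaled delays are $O(D\log^3R\,\log^2(NR))$. Now \eqref{eq:scale} gives the stated ratio.

Each round makes at most $(2|V|)^h$ cheapest-step computations. For every guess $D_0$, usages never exceed $3R\cdot2^h$, so all numbers have length polynomial in $R$ and the input length. A guess for which $\Walk$ fails is discarded. For any other guess, the argument of Lem.~\ref{lem:density} with $K=\max_ak_a$ shows that the density is finite, so the rounding applies. The remaining work is polynomial in $R$ and the input length, and $R^{O(1)}\le N^{O(\log R)}$.
\end{IEEEproof}

\section{Conclusion}
A cut condition on an integer edge flow guarantees $R$ paths within it whose delays exceed the density by only a polylogarithmic factor. This gives an $O(\log^2R)$ bound on the integrality gap of decomposing an acyclic flow. For full-duplex networks with polynomially bounded rate, it gives a polylogarithmic approximation in quasi-polynomial expected time. In general directed networks, the guarantees of min-cost flow are optimal in polynomial time unless $\mathrm P=\mathrm{NP}$.

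We do not know whether the exponents of the logarithms are optimal, or whether Thm.~\ref{thm:duplex} can be achieved in polynomial time. Our argument also does not cover undirected edges whose two directions share one unit of capacity.

\end{document}
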